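\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\hP}{\widehat{\mathrm{P}}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}[2]{d_{\mathrm{TV}}(#1,#2)}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}

\title{A Short Proof of Sample-Optimal Learning of Tree Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Daskalakis and Pan that the Chow-Liu algorithm, run on
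empirical mutual informations, learns every $n$-variable tree-structured Ising model to total
variation distance $\eps$ from an optimal $O(n\ln n/\eps^2)$ samples. The proof never compares the
edges of the learned tree with those of the true tree. It uses the fact that Chow-Liu maximizes
likelihood, together with a Chernoff bound for each pair of variables and Markov's inequality for
each tree. It needs no case analysis and gives a small explicit constant. The same argument shows
that Chow-Liu is sample-optimal over every alphabet: for alphabet size $k$, the sample complexity is
$\Theta(n(k^2+\ln n)/\eps^2)$. This answers a question of Daskalakis and Pan.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Graphical models describe a high-dimensional distribution through a graph of local dependencies.
When the graph is a tree, Markov Random Fields and Bayesian networks (Bayesnets) express the same
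distributions, and exact inference is fast. Over a binary alphabet these distributions are the
tree-structured Ising models, with arbitrary external fields and with hard constraints allowed. We
revisit the most basic statistical question about them.

\medskip\noindent
{\em {\bf Learning Problem:} From independent samples of a Bayesnet $\rP$ on an unknown $n$-node
tree, about which nothing else is assumed, efficiently compute a tree-structured Bayesnet $\rQ$ with
$\dtv{\rP}{\rQ}\le\eps$.}

\medskip\noindent
Devroye, Mehrabian and Reddad~\cite{DMR20} showed that $O(n\ln n/\eps^2)$ samples suffice in the
binary case if running time is ignored. Daskalakis and Pan~\cite{DP21} showed that the algorithm of
Chow and Liu~\cite{CL68} achieves the same bound. Our purpose is to give a simple proof of their
theorem.

\begin{theorem}[Main Theorem~\cite{DP21}---Restated as Theorems~\ref{thm:binary} and~\ref{thm:lower}]
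\label{thm:main}
Let $n\ge2$ and $\eps,\gamma\in(0,1]$, and let $\rP$ be any binary tree-structured Bayesnet on $n$
variables.\footnote{For $n=1$ the algorithm returns the empirical bias of a coin, and
$\ln(2/\gamma)/(2\eps^2)$ samples suffice by Hoeffding's inequality.}
Given $m\ge 72\,n(\ln n+\ln\frac1\gamma)/\eps^2$ samples, Algorithm~\ref{alg:cl} outputs a
tree-structured Bayesnet $\rQ$ that satisfies $\dtv{\rP}{\rQ}\le\eps$ with probability at least
$1-\gamma$. It runs in polynomial time. For constant $\gamma\le1/3$ and all $\eps\le1/32$, the sample
bound is optimal up to a constant factor.
\end{theorem}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{{\sc The Chow-Liu Algorithm with Plug-in Estimates}}
\label{alg:cl}
\KwIn{independent samples $x^{(1)},\ldots,x^{(m)}$ from $\rP$}
Form the empirical distribution $\hP$ of the samples.\;
Give each pair $(i,j)$ the weight $\mathrm{I}^{\hP}(X_i;X_j)$, its mutual information under $\hP$.\;
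Find a spanning tree $\hT$ on $[n]$ of maximum weight, breaking ties arbitrarily.\;
\Return{the Bayesnet $\rQ$ on $\hT$ whose marginal on each edge $(i,j)$ is $\hP_{ij}$.}
\end{algorithm}

The difficulty is that $\hT$ can be far from the true tree, however many samples are drawn. The
proof in~\cite{DP21} describes the possible mistakes. It sorts the edges into four layers using four
measures of strength and bias, matches up the two trees layer by layer, and passes from $\rP$ to
$\rQ$ through seven hybrid distributions.

We avoid describing the mistakes. For each tree $S$, let $\rP^S$ be the Bayesnet on $S$ that has the
\emph{true} edge marginals. These distributions do not depend on the sample, and there are at most
$n^n$ of them. A union bound therefore shows that any of them whose likelihood is nearly that of
$\rP$ is close to $\rP$. The output $\rQ$ is not in this finite family, but its advantage in
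log-likelihood over $\rP^{\hT}$ is exactly $\KL{\rQ}{\rP^{\hT}}$, which is at most a sum of $n-1$
pairwise estimation errors. This one quantity bounds the distance from $\rP^{\hT}$ to both $\rQ$ and
$\rP$.

\paragraph{A Deterministic Condition for Learning.}
Randomness enters only through two inequalities, which we collect in
Definition~\ref{def:consistency}. The deduction from these inequalities does not depend on the
alphabet. Changing one tail bound thus settles the first open problem of~\cite{DP21}, which asks for
efficient and sample-optimal learning over larger alphabets.

\begin{theorem}[Restated as Theorems~\ref{thm:general} and~\ref{thm:lower}]
\label{thm:main2}
Over an alphabet of size $k$, Algorithm~\ref{alg:cl} achieves $\dtv{\rP}{\rQ}\le\eps$ with
probability at least $1-\gamma$ from $O(n(k^2+\ln n+\ln\frac1\gamma)/\eps^2)$ samples. This is
optimal in the same sense as in Theorem~\ref{thm:main}.
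\end{theorem}

\paragraph{Sample Optimality.}
As in~\cite{DP21}, optimality refers to a constant probability of success. The
$\Omega(n\ln n/\eps^2)$ lower bound is due to Koehler~\cite{Koe20} (see also~\cite{BBK21}) and is
quoted in~\cite{DP21} without proof. That $\Omega(nk^2)$ samples are needed is also known; see the
discussion in~\cite{BGGSV24}. To be self-contained we derive both bounds by Fano's method. They play
no part in the analysis of the algorithm.

\paragraph{Paper Roadmap.}
Section~\ref{sec:prelim} fixes notation and proves two standard tail bounds.
Section~\ref{sec:binary} contains the whole analysis of Chow-Liu for Ising models, and a reader who
wants only the new proof can stop there. Section~\ref{sec:general} treats larger alphabets,
Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} lists some
questions.

\paragraph{Comparison to Earlier Work.}
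The proof in~\cite{DP21} is the only earlier proof of Theorem~\ref{thm:main} that we know. It also
yields two results that we do not reprove: a description of how $\hT$ can differ from the true tree,
and a sufficient condition for success that involves only four variables at a time.

The closest other analysis is that of Bhattacharyya, Gayen, Price and Vinodchandran~\cite{BGPV21}.
They pair wrong edges with true edges and analyze the plug-in conditional mutual information as a
conditional independence tester. With smoothed parameters they obtain a guarantee in KL-divergence,
which we do not. For total variation their bound is $\widetilde O(k^3n/\eps^2)$, with an extra
logarithmic factor even when $k=2$, so it does not imply Theorem~\ref{thm:main}. A dependence of
$k^2$, up to logarithms, was obtained in~\cite{BGGSV24} by a different algorithm that outputs a
mixture of trees.

Each of our ingredients is classical. Lemma~\ref{lem:likelihood} is the usual first step in
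Hellinger bounds for likelihood-based estimators; see Barron and Cover~\cite{BC91} and Wong and
Shen~\cite{WS95}. Lemma~\ref{lem:identities}(a) is due to Chow and Liu.
Lemma~\ref{lem:identities}(b) is a Pythagorean identity for KL-divergence~\cite{Csi75}, whose form
for trees is contained in~\cite[Lemma~3.3]{BGPV21}, where the distributions $\rP^S$ also appear. For
a \emph{known} structure, Leland and Choi~\cite{LC26} bound the error of the maximum likelihood
parameters by the chain rule and Agrawal's inequality~\cite{Agr20}, much as we do in
Section~\ref{sec:general}. Our contribution is to apply the likelihood bound only to the
distributions $\rP^S$, and to reach $\rQ$ through the Pythagorean identity. Applying it to a fine
net of all tree models, in the usual way, would introduce a $\ln(1/\eps)$ term.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Probability Notation and Distances}

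The variables $X_1,\ldots,X_n$, with $n\ge2$, take values in a finite alphabet. For a joint
distribution $\rD$ we write $\rD_i$ and $\rD_{ij}$ for marginals and $\rD_{i|j}$ for conditionals.
For distributions $p,q$ on a finite set,
\[
\dtv{p}{q}=\frac12\sum_x|p(x)-q(x)|,\qquad
H^2(p,q)=1-\sum_x\sqrt{p(x)q(x)},\qquad
\KL{p}{q}=\sum_xp(x)\ln\frac{p(x)}{q(x)},
\]
where terms of the last sum with $p(x)=0$ are zero. We use $\KL{p}{q}\ge0$ and the textbook
inequalities
\begin{equation}
\label{eq:distances}
\dtv{p}{q}\le\sqrt{2H^2(p,q)},\qquad\dtv{p}{q}\le\sqrt{\KL{p}{q}/2}.
\end{equation}

Throughout, $\rP$ is the unknown distribution and $T$ is its tree, while $\hP$, $\hT$ and $\rQ$ are
as in Algorithm~\ref{alg:cl}. Every sample lies in the support of $\rP$. The
\textbf{log-likelihood} of a distribution $\rR$ is
\[
L(\rR)=\frac1m\sum_{t=1}^m\ln\rR(x^{(t)})=\E_{x\sim\hP}\ln\rR(x).
\]
It may equal $-\infty$, but $L(\rP)$ is finite.

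\subsection{Tree-Structured Bayesnets}

Root a tree $S$ on $[n]$ at node $1$, and let $\pi(i)$ be the parent of node $i\ne1$. The map $\pi$
determines $S$, so there are at most $n^n$ trees. The \textbf{projection} of a distribution $\rD$
onto $S$ is
\[
\rD^S(x)=\rD_1(x_1)\prod_{i=2}^n\rD_{i|\pi(i)}(x_i\,|\,x_{\pi(i)}),
\]
where a conditional given a null event is taken to be uniform. By induction from the root,
\begin{equation}
\label{eq:marginals}
\text{$\rD^S$ and $\rD$ have the same marginal on every node and every edge of $S$.}
\end{equation}
A distribution $\rD$ is a \textbf{Bayesnet on $S$} if $\rD=\rD^S$; it is standard that the choice of
root does not matter. In this notation, $\rP=\rP^T$ and $\rQ=\hP^{\hT}$.

\subsection{Two Tail Bounds}

\begin{lemma}
\label{lem:chernoff}
Let $\hat p$ be the empirical distribution of $m$ independent samples from a distribution $p$ on $K$
points. For every $s>0$, we have $\Pr[\KL{\hat p}{p}>Ks/m]\le2Ke^{-s}$.
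\end{lemma}

\begin{proof}
Discard the points of probability zero. Put $\phi(u,v)=u\ln(u/v)-u+v$, so that
$\KL{\hat p}{p}=\sum_x\phi(\hat p(x),p(x))$. Fix $x$. The multiplicative Chernoff
bounds~\cite[Theorems~4.4 and~4.5]{MU05} say that $e^{-m\phi(u,p(x))}$ is an upper bound on
$\Pr[\hat p(x)\ge u]$ when $u\ge p(x)$, and on $\Pr[\hat p(x)\le u]$ when $0\le u\le p(x)$. Among
the values $u\in\{0,\frac1m,\ldots,1\}$ with $\phi(u,p(x))>s/m$, apply this to the nearest one on
each side of $p(x)$, if there is one. We get $\Pr[\phi(\hat p(x),p(x))>s/m]\le2e^{-s}$. Now take a
union bound over $x$.
\end{proof}

\begin{lemma}
\label{lem:likelihood}
Let $\rR$ be a distribution that does not depend on the samples. For every $\Delta>0$,
\[
\Pr\bigl[\,2H^2(\rP,\rR)>L(\rP)-L(\rR)+\Delta\,\bigr]\le e^{-m\Delta/2}.
\]
\end{lemma}

\begin{proof}
Let $Z=e^{m(L(\rR)-L(\rP))/2}=\prod_t\sqrt{\rR(x^{(t)})/\rP(x^{(t)})}$. By independence,
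$\E Z=(1-H^2(\rP,\rR))^m\le e^{-mH^2(\rP,\rR)}$. The event in question is
$Z>e^{m\Delta/2}e^{-mH^2(\rP,\rR)}$, so Markov's inequality gives the claim.
\end{proof}

\section{The Binary Case}
\label{sec:binary}

Algorithm~\ref{alg:cl} computes $\binom n2$ mutual informations in $O(mn^2)$ operations and then one
maximum spanning tree, so it runs in polynomial time. Since $4n^2/\gamma\le(n/\gamma)^4$, the
following theorem gives the sample bound of Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:binary}
Let $\rP$ be a binary tree-structured Bayesnet and let $\eps,\gamma\in(0,1]$. If
$m\ge18\,n\ln(4n^2/\gamma)/\eps^2$, then $\dtv{\rP}{\rQ}\le\eps$ with probability at least
$1-\gamma$.
\end{theorem}

We deduce it from a deterministic statement that holds over any finite alphabet.

\begin{definition}[\textbf{$\delta$-Consistency}]
\label{def:consistency}
The empirical distribution $\hP$ is \textbf{$\delta$-consistent} if
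\begin{itemize}
\item[(i)] $\KL{\hP_{ij}}{\rP_{ij}}\le\delta$ for every pair $i\ne j$, and
\item[(ii)] $2H^2(\rP,\rP^S)\le L(\rP)-L(\rP^S)+n\delta$ for every tree $S$ on $[n]$.
\end{itemize}
\end{definition}

\begin{theorem}
\label{thm:sufficiency}
If $\hP$ is $\delta$-consistent, then $\dtv{\rP}{\rQ}\le3\sqrt{n\delta/2}$.
\end{theorem}

\subsection{Outline of the Proof}

We use one intermediate distribution, $\rR=\rP^{\hT}$, which has the learned tree and the true edge
marginals. By (i), $\KL{\rQ}{\rR}$ is small, so $\rR$ is close to $\rQ$. This divergence equals
$L(\rQ)-L(\rR)$, and Chow-Liu ensures that $L(\rQ)\ge L(\rP)$. So $\rR$ explains the sample nearly
as well as $\rP$ does, and by (ii) it is close to $\rP$ as well.

\subsection{The Detailed Proof of the Binary Case}

\begin{lemma}
\label{lem:identities}
For every tree $S$ on $[n]$:
\begin{itemize}
\item[(a)] $L(\hP^S)=C+\sum_{(i,j)\in S}\mathrm{I}^{\hP}(X_i;X_j)$, where $C$ does not depend on $S$;
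\item[(b)] $L(\hP^S)-L(\rP^S)=\KL{\hP^S}{\rP^S}$;
\item[(c)] $\KL{\hP^S}{\rP^S}\le\sum_{(i,j)\in S}\KL{\hP_{ij}}{\rP_{ij}}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x$ be in the support of $\hP$ or of $\hP^S$. By~\eqref{eq:marginals}, its restriction to each
edge of $S$ has positive probability under $\hP$, hence also under $\rP$. At such $x$, every term of
the following two identities is therefore finite:
\[
\ln\hP^S=\sum_{i=1}^n\ln\hP_i+\sum_{(i,j)\in S}\ln\frac{\hP_{ij}}{\hP_i\hP_j},
\qquad
\ln\frac{\hP^S}{\rP^S}=\ln\frac{\hP_1}{\rP_1}
+\sum_{i=2}^n\left(\ln\frac{\hP_{i\pi(i)}}{\rP_{i\pi(i)}}-\ln\frac{\hP_{\pi(i)}}{\rP_{\pi(i)}}\right).
\]
Averaging the first identity under $\hP$ gives (a). Each term on the right of the second depends on
one node or one edge of $S$. By~\eqref{eq:marginals}, $\ln(\hP^S/\rP^S)$ thus has the same mean
under $\hP$ as under $\hP^S$, which is (b). This mean is
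\[
\KL{\hP_1}{\rP_1}
+\sum_{i=2}^n\Bigl(\KL{\hP_{i\pi(i)}}{\rP_{i\pi(i)}}-\KL{\hP_{\pi(i)}}{\rP_{\pi(i)}}\Bigr).
\]
The root has a child, so one of the subtracted terms cancels the first term. The other subtracted
terms are nonnegative, which gives (c).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sufficiency}}]
Since $\hT$ has maximum weight, Lemma~\ref{lem:identities}(a) gives $L(\rQ)\ge L(\hP^T)$. Part (b)
with $S=T$ gives $L(\hP^T)\ge L(\rP^T)=L(\rP)$. Now let $\rR=\rP^{\hT}$. By parts (b) and (c) with
$S=\hT$, and by condition (i),
\[
L(\rP)-L(\rR)\;\le\;L(\rQ)-L(\rR)\;=\;\KL{\rQ}{\rR}\;\le\;n\delta.
\]
Condition (ii) with $S=\hT$ then gives $2H^2(\rP,\rR)\le2n\delta$. By~\eqref{eq:distances},
\[
\dtv{\rP}{\rQ}\le\dtv{\rP}{\rR}+\dtv{\rQ}{\rR}\le\sqrt{2n\delta}+\sqrt{n\delta/2}
=3\sqrt{n\delta/2}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:binary}}]
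Let $s=\ln(4n^2/\gamma)$ and $\delta=4s/m$. By Lemma~\ref{lem:chernoff} with $K=4$, condition (i)
fails with probability at most $8\binom n2e^{-s}$. The projections $\rP^S$ do not depend on the
samples, so by Lemma~\ref{lem:likelihood} with $\Delta=n\delta$, condition (ii) fails with
probability at most $n^ne^{-2ns}\le(ne^{-s})^n\le ne^{-s}$. These bounds sum to at most
$4n^2e^{-s}=\gamma$. When neither condition fails, Theorem~\ref{thm:sufficiency} gives
$\dtv{\rP}{\rQ}\le\sqrt{18ns/m}\le\eps$.
\end{proof}

\section{The General Case}
\label{sec:general}

Now let the alphabet have size $k\ge2$. The proof above, with $K=k^2$, already shows that
$O(nk^2\ln(nk/\gamma)/\eps^2)$ samples suffice. To get the optimal bound we replace
Lemma~\ref{lem:chernoff} by an inequality of Agrawal~\cite[Theorem~I.3]{Agr20}: in the setting of
that lemma,
\begin{equation}
\label{eq:agrawal}
\E\exp\bigl(\lambda\,\KL{\hat p}{p}\bigr)\le(1-\lambda/m)^{-(K-1)}
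\qquad\text{for all }0\le\lambda<m.
\end{equation}

\begin{theorem}
\label{thm:general}
Let $\rP$ be a tree-structured Bayesnet over an alphabet of size $k$ and let $\eps,\gamma\in(0,1]$.
If $m\ge9\,n(k^2+\ln(n^2/\gamma))/\eps^2$, then $\dtv{\rP}{\rQ}\le\eps$ with probability at least
$1-\gamma$.
\end{theorem}

\begin{proof}
Let $s=\ln(n^2/\gamma)$ and $\delta=2(k^2+s)/m$. By~\eqref{eq:agrawal} with $\lambda=m/2$ and
Markov's inequality, a given pair violates (i) with probability at most
$2^{k^2}e^{-k^2-s}\le e^{-s}$. By Lemma~\ref{lem:likelihood}, condition (ii) fails with probability
at most $n^ne^{-ns}\le ne^{-s}$. The total is at most $(\binom n2+n)e^{-s}\le\gamma$. Otherwise
Theorem~\ref{thm:sufficiency} gives $\dtv{\rP}{\rQ}\le3\sqrt{n(k^2+s)/m}\le\eps$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
Let $n,k\ge2$ and $0<\eps\le1/32$. Suppose that an algorithm learns every $n$-variable
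tree-structured Bayesnet over an alphabet of size $k$ to total variation distance $\eps$, with
probability at least $2/3$, from $m$ samples. Then $m=\Omega(n(k^2+\ln n)/\eps^2)$, with an absolute
constant.
\end{theorem}

Both terms come from one construction. Let $\ell=\lfloor n/2\rfloor$, $a=32\eps\le1$ and
$\alpha=a/\sqrt\ell$. Let $U$ be a random variable with finite range, and let $M\ge5$. For each
$j\in[\ell]$, suppose that $g_{j,1},\ldots,g_{j,M}$ are $\pm1$-valued functions of $U$, any two of
which differ with probability at least $1/4$. For $f\in[M]^\ell$, let $\rP^{(f)}$ be the law of
$(U,V_1,\ldots,V_\ell)$, where, given $U$, the $V_j$ are independent signs with means
$\alpha\,g_{j,f(j)}(U)$.

\begin{lemma}
\label{lem:fano}
If an algorithm learns every $\rP^{(f)}$ to total variation distance $\eps$, with probability at
least $2/3$, from $m$ samples, then $ma^2\ge\frac\ell3\ln\frac M4-\ln2$.
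\end{lemma}

\begin{proof}
\underline{\textit{Step 1:}} We show that $\dtv{\rP^{(f)}}{\rP^{(f')}}\ge4\eps\,d(f,f')/\ell$, where
$d$ is the Hamming distance.

Condition on $U$. Let $J$ be the set of $j$ with $g_{j,f(j)}(U)\ne g_{j,f'(j)}(U)$, let $N=|J|$, and
let $Y=\sum_{j\in J}g_{j,f(j)}(U)V_j$. Then $Y$ is a sum of $N$ independent signs, each of mean
$\alpha$ under $\rP^{(f)}$ and of mean $-\alpha$ under $\rP^{(f')}$. With
$\theta=\arctan(1/\sqrt\ell)$, the two conditional means of $\sin(\theta Y)$ are therefore $\mu$ and
$-\mu$, where
\[
\mu=\operatorname{Im}\bigl[(\cos\theta+\mathrm{i}\alpha\sin\theta)^N\bigr]
=(1+1/\ell)^{-N/2}\operatorname{Im}\bigl[(1+\mathrm{i}a/\ell)^N\bigr].
\]
Put $y=Na/\ell\le1$. The binomial expansion of the last imaginary part is an alternating sum with
decreasing terms, so $\mu\ge e^{-1/2}(y-y^3/6)\ge y/2$. Now average over $U$. Since $|\sin|\le1$ and
$\E N\ge d(f,f')/4$, the total variation distance is at least
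$\E\mu\ge a\,d(f,f')/(8\ell)=4\eps\,d(f,f')/\ell$.

\underline{\textit{Step 2:}} We apply Fano's method in its form for approximate
recovery~\cite{DW13}.

Draw $f$ uniformly, run the algorithm on samples from $\rP^{(f)}$, and let $\rP^{(\hat f)}$ be a
member of the family closest to its output. When the algorithm succeeds,
$\dtv{\rP^{(f)}}{\rP^{(\hat f)}}\le2\eps$, so $d(f,\hat f)\le\ell/2$ by Step~1. This last event thus
has probability at least $2/3$. If $f$ and $\hat f$ were independent, its probability would be at
most $2^\ell M^{\ell/2}/M^\ell=(4/M)^{\ell/2}$. By the data processing inequality, the mutual
information between $f$ and the samples is at least $\frac23\cdot\frac\ell2\ln\frac M4-\ln2$.

On the other hand, let $\rP^{(0)}$ be the law in which the $V_j$ are fair signs, independent of each
other and of $U$. A sign of mean $\pm\alpha$ has KL-divergence at most $\alpha^2$ from a fair sign.
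Hence the same mutual information is at most
$m\max_f\KL{\rP^{(f)}}{\rP^{(0)}}\le m\ell\alpha^2=ma^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We use two families of Bayesnets on forests with $2\ell$ nodes, adding a constant variable if $n$ is
odd. A Bayesnet on a forest is also a Bayesnet on any tree containing that forest.

First, let $U=(U_1,\ldots,U_\ell)$ be uniform on $\{\pm1\}^\ell$, and take $M=\ell$ and
$g_{j,r}(U)=U_r$. Then $\rP^{(f)}$ is a binary Bayesnet on the forest with edges $(U_{f(j)},V_j)$.
Lemma~\ref{lem:fano} gives $m=\Omega(n\ln n/\eps^2)$ whenever $n$ exceeds an absolute constant
$n_0$.

Second, let $U$ consist of $\ell$ independent pairs $(A_j,B_j)$, each uniform on the set
$W=[k]\times[\lfloor k/2\rfloor]$. By the Gilbert--Varshamov bound there are $M\ge e^{|W|/8}$
functions $h_r\colon W\to\{\pm1\}$, any two of which differ on at least a quarter of $W$. Take
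$g_{j,r}(U)=h_r(A_j,B_j)$. The variables $X_{2j-1}=A_j$ and $X_{2j}=(B_j,V_j)$ take at most $k$
values each and form a Bayesnet on a matching. Lemma~\ref{lem:fano} gives $m=\Omega(nk^2/\eps^2)$
whenever $k$ exceeds an absolute constant $k_0$.

If both bounds apply, we average them. If only one applies, it dominates the missing term up to a
constant factor. If $n\le n_0$ and $k\le k_0$, the claim is the standard $\Omega(1/\eps^2)$ bound
for estimating the bias of a coin.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The sample-optimality of Chow-Liu follows from its being a maximum likelihood estimator. The
argument also accounts for the two terms in the sample complexity: $n\ln n$ pays for the number of
trees, and $nk^2$ for the number of parameters on one tree. We mention two questions. Condition (ii)
of Definition~\ref{def:consistency} involves all the variables at once. Is there an equally short
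proof from a local condition, such as the strong 4-consistency of~\cite{DP21}? And for Chow-Liu over
general alphabets, can the term $n\ln(1/\gamma)$ in Theorem~\ref{thm:general} be reduced to
$\ln(1/\gamma)$?

\end{document}
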